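# Worst-Case Lower Bounds for the Adaptive Hyperbox Algorithm on Noise-Free Problems

Claude

*Autonomous unpublished manuscript*

The adaptive hyperbox algorithm (AHA) is a locally convergent random search method designed for high-dimensional discrete optimization via simulation. We prove two lower bounds on its running time. Both concern noise-free, box-constrained problems and AHA with uniform hyperbox sampling, a fixed number of samples per iteration, and its neighbor-sampling step. First, in every sufficiently large dimension $D$ there is a problem with at most $\sqrt D$ values per variable in which every unit step toward the optimum is an improvement, yet AHA started at the center needs $e^{\Omega(D)}$ iterations with probability tending to one. A small change to the neighbor-sampling step gives polynomial expected time on all such problems. Second, for every $\varepsilon\in(0,1)$ there is a nonconvex function of two variables, with a Lipschitz gradient and the Polyak–Łojasiewicz property, on which AHA needs $L^{1-\varepsilon}$ iterations on large grids $\{-L,\dots,L\}^2$, from suitable starting points and with probability at least $1-\varepsilon$. On the same problems AHA needs only $O(L)$ expected iterations, and a step-halving coordinate search needs $O(\log L)$ evaluations.

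*Key words:* optimization via simulation; random search; finite-time analysis; lower bounds

## 1. Introduction

In discrete optimization via simulation (DOvS), one chooses integer design variables to optimize the expected output of a simulation model. When the feasible set is too large to enumerate, a common goal is a local optimum. Locally convergent random search algorithms pursue this goal by sampling from a most promising area (MPA) around the best solution found so far.

COMPASS (Hong and Nelson 2006) takes the MPA to be the Voronoi cell of that solution. Hong and Nelson (2007) gave general convergence conditions for such methods. COMPASS becomes slow as the dimension grows, and Hong et al. (2010) traced the slowdown to uniform sampling and proposed sampling along coordinate directions. Xu et al. (2013) instead changed the MPA to a hyperbox. Their adaptive hyperbox algorithm (AHA) solved test problems with up to 100 variables. Fan et al. (2024) review large-scale simulation optimization.

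Xu et al. (2013) support AHA with an asymptotic convergence result and a noise-free model of one iteration. In the model, the search starts at the optimum, and $m$ samples multiply the expected volume of the MPA by at most $(2/(m+1))^D$. If this factor measured progress, then on the order of $\log L$ iterations would localize the optimum on a grid of side $L$, in any dimension. We ask whether the convergence result can be strengthened to a finite-time guarantee of this kind, or even to a polynomial one.

We give two negative answers, neither of which relies on noise or on inferior local optima.

- **Dimension.** AHA can need $e^{\Omega(D)}$ iterations on a problem where every descent through neighbors reaches the global optimum within $D^{3/2}$ moves (Proposition 1). The exponent is optimal up to a factor $\log D$. The cause is the single hyperbox sample that AHA keeps in its neighbor-sampling step to preserve convergence (Proposition 2).
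- **Resolution.** On a fixed nonconvex function of two variables with a Lipschitz gradient and a unique stationary point, AHA can need $L^{1-\varepsilon}$ iterations where $O(\log L)$ evaluations suffice (Proposition 3). The cause is that each passage through an interval subdivides the hyperboxes available to later passages (Lemma 1).

Without neighbor sampling, an exponential bound would be immediate, because every MPA contains at least $2^D$ solutions. Our bounds apply to the complete algorithm. We know of no earlier lower bounds for it.

The closest work concerns evolutionary algorithms. Doerr et al. (2013) showed that a mutation rate that is too high can make monotone functions on $\{0,1\}^D$ exponentially hard. Lengler and Steger (2018) gave a simpler construction, which Lengler (2020) named HotTopic and applied to many other algorithms. We borrow from Lengler and Steger the idea of defining levels by a long sequence of random blocks of variables and showing that the search cannot skip far ahead. Their functions do not defeat AHA, which is polynomial on binary monotone problems (Proposition 2(c)). The new ingredients here are quadratic level constraints that keep hyperbox samples competitive at every level, and an analysis of the history-dependent hyperbox. Our second example composes a quadratic with the standard logarithmic spiral map.

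Section 2 describes AHA. Sections 3 and 4 treat dimension and resolution, and §5 concludes. The two longer proofs are in the appendices.

## 2. Background

We minimize a function $g$ over a box $\Theta\subset\mathbb Z^D$, that is, a product of integer intervals with at least two points each. Evaluations are exact, so the allocation of replications plays no role. We write $x^{(d)}$ for the $d$th coordinate of $x$ and $\|x\|$ for its Euclidean norm.

**Definition.** The *neighbors* of $x\in\Theta$ are the points of $\Theta$ at distance 1 from $x$. A solution with no strictly better neighbor is a *local minimum*.

The best solution visited through iteration $k$ is the *incumbent* $x_k$. Let $T$ be the first $k$ for which $x_k$ is a local minimum.

The *walls* of coordinate $d$ are the two endpoints of its range and the $d$th coordinates of all visited solutions. The other integers in the range are *holes*. The interval between two consecutive walls is a *gap*. For incumbent $x$, let $l^{(d)}$ and $u^{(d)}$ be the nearest walls strictly below and above $x^{(d)}$. If either does not exist, use $x^{(d)}$ itself. The MPA of AHA is
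$$\prod_{d=1}^D\{l^{(d)},\dots,u^{(d)}\},$$
and a *hyperbox sample* is a uniform point of this set.

A coordinate is *tight* if $\{l^{(d)},\dots,u^{(d)}\}$ contains no hole. This set then consists of the feasible values within distance 1 of $x^{(d)}$. A coordinate is *full* if it has no holes at all.

Fix $m\ge2$. Algorithms 2 and 3 of Xu et al. (2013) combine as follows.

**Algorithm 1** (AHA without noise)

*Step 0.* Evaluate the starting solution $x_0$ and set $k=0$.

*Step 1.* Increase $k$ by one and perform one of the following.

- *Hyperbox iteration.* Draw $m$ independent hyperbox samples.
- *Neighbor iteration.* Let $\mathcal D_k$ be the set of directions in which $x_{k-1}$ has an unvisited neighbor. Draw $m-1$ neighbors, each along a direction chosen uniformly from $\mathcal D_k$. Independently draw one hyperbox sample.

*Step 2.* The *candidates* are $x_{k-1}$ and the $m$ samples. Let $x_k$ be the best candidate, breaking ties in favor of $x_{k-1}$ and then of the neighbor samples. Go to Step 1.

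Xu et al. use a neighbor iteration when the incumbent is the only interior solution of the MPA. That condition implies that all coordinates are tight. Our lower bounds hold for every switching rule that depends on the incumbent and the visited set and uses neighbor iterations only when all coordinates are tight. In particular, they do not depend on how "interior" is read at the boundary of $\Theta$. The statistical stopping test is called only when $\mathcal D_k=\varnothing$, which without noise can happen only at a local minimum.

A side of the MPA contains at most three walls. So if a coordinate is not tight, the first hyperbox sample fills one of its holes with probability at least $1/4$. For any set $S$ of coordinates and any history, it follows that
$$\mathrm E[\text{number of later iterations that begin with some }d\in S\text{ not tight}]\le4\,(\text{number of holes in }S).\tag{1}$$

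## 3. The Effect of Dimension

We state the lower bound in §3.1, describe the hard problem in §3.2, and give upper bounds in §3.3.

### 3.1. An Exponential Lower Bound

We borrow a term used for multivariate densities.

**Definition.** The function $g$ is *orthounimodal* with optimum $x^*$ if $g(y)<g(x)$ whenever $y$ is a neighbor of $x$ with $\|y-x^*\|_1<\|x-x^*\|_1$.

For such a function, $x^*$ is the only local minimum, and every sequence of improving moves to neighbors is a shortest path toward it. The unimodal high-dimensional test function of Xu et al. (2013) belongs to this class.

**Proposition 1.** *For every $m\ge2$ there is $c>0$ such that the following holds for all sufficiently large $D$. There are a box $\Theta\subset\mathbb Z^D$ with at most $\sqrt D$ values per coordinate and an orthounimodal $g$ with an interior optimum such that Algorithm 1, started at the center of $\Theta$, satisfies*
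$$\Pr\{T>e^{cD}\}\ge1-\exp(-D^{1/6}).$$

The proof is in Appendix A.

### 3.2. The Construction

Let $\gamma>0$ be a small constant depending on $m$, and put $c=\gamma^2/1000$. Group $A_1$ consists of the first $n_1=\lfloor D^{3/4}\rfloor$ coordinates, and group $A_2$ of the remaining $n_2=D-n_1$. For $h=1,2$, set
$$s_1=\lfloor D^{1/10}\rfloor,\qquad s_2=\lfloor\gamma\sqrt D\rfloor,\qquad L_h=12s_h,\qquad b_h=s_h^2.$$
Coordinates in $A_h$ range over $\{0,\dots,L_h\}$. The optimum will be $x^*=(1,\dots,1)$.

Let $M=D^4$ and $N=\lceil e^{cD}\rceil+1$. Choose independent random blocks $B_1,\dots,B_N$. For $i\le M$, block $B_i$ is a uniform $b_1$-subset of $A_1$. For $i>M$, it is a uniform $b_2$-subset of $A_2$. Put $B_0=B_{N+1}=\varnothing$ and
$$Q_i(x)=\sum_{d\in B_i}(x^{(d)}-1)^2 .$$
Define
$$U_i=\{x\in\Theta:Q_i(x)\le b_1^2\}\quad(0\le i\le M),\qquad U_i=\{x\in U_M:Q_i(x)\le b_2^2\}\quad(M<i\le N).$$
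The *level* of $x$ is $\lambda(x)=\max\{i:x\in U_i\}$. The center has level 0 and $x^*$ has level $N$. Let $g(x)$ be the rank of $x$ in the increasing lexicographic order of the vectors
$$\Big(-\lambda(x),\ Q_{\lambda(x)+1}(x),\ |x^{(1)}-\tfrac54|,\ \dots,\ |x^{(D)}-\tfrac54|\Big).\tag{2}$$

Distinct solutions have distinct vectors. A unit step toward $x^*$ increases no $Q_i$, so it does not lower the level. It also strictly decreases one of the last $D$ entries and leaves the others unchanged. Hence $g$ is orthounimodal for every choice of blocks.

The idea is that a hyperbox sample beats all other candidates with constant probability, at every level. Each such win randomly perturbs all $D$ coordinates, whereas a neighbor corrects only one. Many coordinates therefore stay far from $x^*$, and the search cannot reach a distant level early. The first $M$ levels delay the search until the coordinates of $A_2$ are full. The remaining levels supply the exponential bound.

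### 3.3. Comparison with Upper Bounds

**Proposition 2.** *Let $g$ be orthounimodal on a box with at most $L+1$ values per coordinate. Suppose that a neighbor iteration is used exactly when all coordinates are tight, and that the neighbor along a chosen direction is drawn uniformly. The following hold from any starting solution.*

*(a) $\mathrm E[T]\le4DL+2D|\Theta|$.*

*(b) If the hyperbox sample of each neighbor iteration is replaced by a uniformly chosen neighbor, then $\mathrm E[T]=O(D^3L^2)$.*

*(c) If $L=1$, the unmodified algorithm satisfies $\Pr\{T>n\}\le2D(D+1)(2+\ln n)/n$ for all $n\ge1$.*

*Proof.* By (1), the expected number of hyperbox iterations is at most $4DL$. An improving neighbor is necessarily unvisited. So until $x^*$ is found, each neighbor iteration samples one with probability at least $1/(2D)$. There are fewer than $|\Theta|$ improvements, which gives (a).

Let $\Delta_k=\|x_k-x^*\|_1\le DL$. In (b), a neighbor iteration never increases $\Delta_k$, and it decreases $\Delta_k$ with probability at least $1/(2D)$. A hyperbox iteration increases $\Delta_k$ by at most $DL$. The expected number of neighbor iterations is therefore at most $2D\cdot DL(1+4DL)$.

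In (c), all coordinates are always tight, and the hyperbox samples are independent and uniform on $\Theta$. The $k$th can win only if it is strictly better than all earlier ones, which has probability at most $1/k$. A win costs at most $D+1$ relative to an improving neighbor move. Hence $\mathrm E[\min(T,n)]/(2D)\le D+(D+1)(1+\ln n)$, and Markov's inequality applies. □

For the boxes of Proposition 1, part (a) gives $e^{O(D\log D)}$, so the lower bound is tight up to a logarithmic factor in the exponent. The algorithm in (b) still samples every neighbor of the incumbent with probability bounded away from zero. It therefore still satisfies Condition 1 of Xu et al. (2013), which was their reason for including the hyperbox sample.

## 4. The Effect of Resolution

### 4.1. The Accumulation of Walls

The incumbent cannot pass a wall without landing on it, and walls are never removed. We first show that repeated passages quickly fill the holes.

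**Lemma 1.** *Fix a coordinate with at most $n$ holes initially, and a half-integer $\zeta$ in its range. Let $H_j$ be the number of holes in the gap containing $\zeta$ just after the incumbent crosses $\zeta$ for the $j$th time, with $H_j=0$ if it never does. For every objective, $\mathrm E[H_j]\le n(3/4)^j$.*

*Proof.* Reveal the samples one at a time, updating the walls after each. Let $(a,a')$ be the current gap containing $\zeta$. Suppose it has $H=H_-+H_+$ holes, of which $H_-$ are below $\zeta$.

If the incumbent is below $\zeta$, call a hyperbox sample a *trial* when its coordinate lies in $(a,a']$. Use $[a,a')$ in the symmetric case. Only trials change $H$. The ends of the sampling interval are walls, so a trial is uniform on the $H$ holes and the far wall. The expected number of holes after a trial is
$$\frac{2H_-H_++\binom{H_-}{2}+\binom{H_+}{2}+H}{H+1}=\frac H2+\frac{H_-H_+}{H+1}\le\frac34H.$$
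Thus $H\,(4/3)^{\text{number of trials}}$ is a nonnegative supermartingale.

Consider an iteration that begins with $H>0$ and crosses $\zeta$. The gap is adjacent to the incumbent, so this is a hyperbox iteration. Its first sample on the $\zeta$ side of the incumbent is a trial. Hence $H_j>0$ requires at least $j$ trials, and optional stopping gives the result. □

### 4.2. A Two-Dimensional Example

For $x\in\mathbb R^2\setminus\{0\}$ with polar angle $\theta$, let
$$f(x)=\|x\|^2\big(1+K\sin^2\varphi(x)\big),\qquad\varphi(x)=\theta-\omega\ln\|x\|,\tag{3}$$
and put $f(0)=0$. Here $K,\omega>0$.

If $R_\alpha$ is rotation by $\alpha$, then $f(e^tR_{\omega t}x)=e^{2t}f(x)$. The Hessian is therefore bounded on $\mathbb R^2\setminus\{0\}$, and $\nabla f$ is Lipschitz on $\mathbb R^2$. Differentiating the same identity at $t=0$ gives $\nabla f(x)\cdot(x+\omega R_{\pi/2}x)=2f(x)$. Since $f(x)\ge\|x\|^2$, we obtain the Polyak–Łojasiewicz inequality
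$$\|\nabla f(x)\|\ge\mu\sqrt{f(x)},\qquad\mu=2/\sqrt{1+\omega^2}.\tag{4}$$

We compare AHA with *step-halving coordinate search*. This method starts with step $h$ equal to the power of two in $[L,2L)$. It moves to the best feasible point among $x\pm he_1$, $x\pm he_2$ if that is an improvement. Otherwise it halves $h$, or stops if $h=1$.

**Proposition 3.** *Fix $m\ge2$ and $\varepsilon\in(0,1)$. There are $\omega$ and $K$ such that the following holds for all sufficiently large $L$. Let $g$ be the restriction of (3) to $\{-L,\dots,L\}^2$, and let $x_0$ satisfy $\|x_0\|\ge L/2$ and $f(x_0)\le L^2$. Then*

*(a) Algorithm 1 satisfies $\Pr\{T\ge L^{1-\varepsilon}\}\ge1-\varepsilon$;*

*(b) Algorithm 1 satisfies $\mathrm E[T]=O(L)$;*

*(c) step-halving coordinate search stops at a local minimum after $O(\log L)$ evaluations.*

*Both methods reach a local minimum within distance $O(1)$ of the origin. The implied constants depend only on $\omega$ and $K$.*

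Such starting points exist for large $L$: round a point with $\|x\|=3L/4$ and $\sin\varphi=0$. The proof is in Appendix B.

## 5. Conclusion

The rapid loss of volume of the AHA hyperbox does not translate into a worst-case running-time guarantee. The convergence result of Xu et al. (2013) cannot be improved to a bound polynomial in $D$ and $L$ for orthounimodal problems. Nor can it be improved to $O(L^a)$ with a fixed $a<1$ for planar Polyak–Łojasiewicz problems with Lipschitz gradients.

These are asymptotic, worst-case statements, and they do not conflict with the published experiments. The objective in Proposition 1 comes from a probabilistic argument, the constant $c$ is very small, and neither example is claimed to be convex. We leave open whether a bounded number of values per variable suffices for exponential time, and whether a polynomial lower bound in $L$ holds for a smooth, strongly convex function.

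## Appendix A. Proof of Proposition 1

Throughout, $D$ is sufficiently large. We use four standard facts.

- A sum of $n$ independent indicators falls at least $nt$ below its mean with probability at most $e^{-2nt^2}$. The same holds for sampling without replacement (Hoeffding 1963).
- A binomial variable with mean at least $4J$ is less than $J$ with probability at most $e^{-J}$ (the Chernoff bound).
- If independent centered variables are bounded in absolute value by $L$ and their sum has variance $v$, its distribution function is within $O(L/\sqrt v)$ of that of a centered normal variable with variance $v$ (the Berry–Esseen theorem).
- For decreasing events of independent real variables, the probability of the intersection is at least the product of the probabilities (Harris 1960).

### A.1. A Single Coordinate Under a Fixed Script

A *script* is a finite sequence $\sigma$ with entries in $\{0,\dots,m\}$. It drives one coordinate as follows. At step $k$, draw $m$ independent uniform values from the current $\{l,\dots,u\}$ and add them to the walls. If $\sigma_k=0$, stay. Otherwise go to value number $\sigma_k$. We call a nonzero entry a *move*.

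**Lemma 2.** *Let the range be $\{0,\dots,L\}$ with $L$ even, and fix a script. The final position is at least $L/2$ with probability at least $1/4$ in each of these cases:*

*(a) the initial position is $L/2$ and the walls are $\{0,L/2,L\}$;*

*(b) the coordinate is initially full and the script has at least $2L^2$ moves;*

*(c) the initial state is arbitrary and the script has at least $38L^3$ moves.*

*Proof.* Case (a) follows from symmetry. For the other cases, note that a move of a tight coordinate from $x<L$ to $X$ satisfies
$$\mathrm E[X^2]-x^2\ge\tfrac12.\tag{5}$$
Indeed, the difference is $1/2$ at $x=0$ and $2/3$ otherwise.

In (b), inequality (5) and reflection show that the expected number of moves needed to hit $L/2$ is at most $L^2/2$. The hit occurs within $2L^2$ moves with probability at least $3/4$, and afterward the position is symmetric about $L/2$. This gives probability at least $3/8$.

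In (c), extend the script by infinitely many ones. A *tight stretch* is a maximal run of steps that begin with the coordinate tight but not full. During a stretch, the position stays on one side of a fixed hole. By reflection we may suppose it stays below, so (5) bounds the expected number of moves in the stretch by $2L^2$.

As in (1), the expected number of non-tight steps is at most $4(L-1)$. So the expected number of stretches is at most $4L$. The expected number of moves before the coordinate is full is therefore at most $8L^3+4L\le12L^3$. With probability at least $2/3$, it is full within $36L^3$ moves. The argument for (b) then gives $\frac23\cdot\frac38=\frac14$. □

### A.2. Hyperbox Samples Remain Competitive

Put $p=25^{-3}$.

**Lemma 3.** *Let $z$ be the incumbent $x$ or one of its neighbors, and suppose $\lambda(z)=i<N$. If all coordinates in $B_i\cup B_{i+1}\cup B_M$ are tight, then a hyperbox sample $Y$ satisfies $\Pr\{g(Y)<g(z)\}\ge p$.*

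*Proof.* Consider one nonempty block $B$ among the three. It has size $b=s^2$, range $\{0,\dots,L\}$ with $L=12s$, and sum of squares $Q$. We claim that
$$\Pr\{Q(Y)<\max(Q(z),b^2)\}\ge1/25.\tag{6}$$

Put $y_d=x^{(d)}-1$ and $\xi_d=Y^{(d)}-x^{(d)}$. Then
$$Q(Y)\le Q(x)+b+2\sum_{d\in B}y_d\xi_d.$$
At an interior position, $\xi_d$ is uniform on $\{-1,0,1\}$. At either endpoint, $y_d\xi_d$ is uniform on $\{-|y_d|,0\}$. The sum is therefore stochastically dominated by $S=\sum_{d\in B}|y_d|\chi_d$, where the $\chi_d$ are independent and uniform on $\{-1,0,1\}$.

If $Q(x)\le b^2/2$, then (6) follows from $\Pr\{S\le0\}\ge1/2$. Otherwise $\operatorname{Var}S=\frac23Q(x)>b^2/3$. With $\Phi$ the standard normal distribution function, Berry–Esseen gives
$$\Pr\{S<-b\}\ge\Phi(-\sqrt3)-O(1/s)\ge1/25,$$
because $\Phi(-\sqrt3)>0.041$. With at least this probability, $Q(Y)<Q(x)-b$. Since $|Q(z)-Q(x)|\le2L\le b$, this proves (6).

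The events in (6) are decreasing in the independent variables $|Y^{(d)}-1|$. By Harris's inequality, they hold for all the nonempty blocks among the three with probability at least $p$. In that case $Y\in U_i$.

Moreover, $z\notin U_{i+1}$ implies $Q_{i+1}(z)>|B_{i+1}|^2$. When $i\ge M$, this uses $z\in U_M$. Hence $Q_{i+1}(Y)<Q_{i+1}(z)$. Either $\lambda(Y)>i$, or the levels agree and $Y$ wins on the second entry of (2). □

### A.3. The Main Argument

A coordinate $d\in A_h$ of a solution is *high* if its value is at least $L_h/2$. A solution is *spread in $A_h$* if at least $n_h/8$ of its coordinates in $A_h$ are high. Let $h(k)=1$ for $k<M$ and $h(k)=2$ otherwise. Let $\rho$ be the first iteration $k$ at which one of the following *failures* occurs.

- **(F1)** Some candidate is not spread in $A_{h(k)}$.
- **(F2)** Some sample has level greater than $k$.
- **(F3)** $k<M$, and a hyperbox sample agrees on all of $A_1$ with another candidate.

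Since $\lambda(x^*)=N$, the event $\rho\ge N$ implies $T\ge N>e^{cD}$. We bound $\Pr\{\rho<N\}$. Steps 1–3 hold for every fixed choice of blocks.

An iteration is a *jump* if a hyperbox sample is strictly better than the incumbent and all neighbor samples. Any other iteration changes at most one coordinate of the incumbent. Iteration $k$ is *favorable* if it begins with all coordinates in $B_i\cup B_{i+1}\cup B_M$ tight, where $i=\lambda(x_{k-1})$.

For $k<N$, given any history in which $\rho\ge k$ and iteration $k$ is favorable,
$$\Pr\{\text{iteration }k\text{ is a jump or (F2) occurs}\}\ge p.\tag{7}$$
In a hyperbox iteration, this is Lemma 3 with $z=x_{k-1}$. In a neighbor iteration, all coordinates are tight. Condition on the neighbor samples, and let $z$ be the best of them and $x_{k-1}$. Then either (F2) has occurred or Lemma 3 applies.

**Step 1: The second group becomes full.** We show that
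$$\Pr\{\rho>D^3\text{ and some }d\in A_2\text{ is not full after iteration }D^3\}\le D2^{-D}.\tag{8}$$

Fix $d\in A_2$ and a tight stretch of this coordinate within the first $D^3$ iterations. Suppose the position is below a hole; the other case is its reflection. Let $\Psi=L_2^2-(x^{(d)})^2$ before failure, and $\Psi=0$ from failure onward.

In an iteration $k$ of the stretch, first reveal the neighbor samples and the $A_1$-coordinates of the hyperbox samples. These determine whether (F3) occurs. They also determine whether (F2) occurs, because $U_j\subseteq U_M$ for $j>M$. If either occurs, $\Psi$ falls by at least 1.

If neither occurs, all candidates have level below $M$, and each hyperbox sample differs on $A_1$ from every other candidate. By (2), the revealed information then determines whether there is a jump and which sample wins it. Coordinate $d$ of that sample is still uniform. So by (5), a jump lowers $\Psi$ by at least $1/2$ in expectation. Failure (F1) can only lower it further.

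Without a jump, $\Psi$ can rise only if a neighbor is sampled along direction $d$, and then by at most $2L_2$. The incumbent is spread in $A_1$, and each high coordinate supplies an improving, hence unvisited, neighbor. Thus $|\mathcal D_k|\ge n_1/8$.

If all of $A_1$ is tight, the iteration is favorable, and by (7) the drift of $\Psi$ is at most
$$-p/2+16mL_2/n_1\le-p/4.$$
Otherwise no neighbors are sampled, and the drift is nonpositive. Before failure, a tight stretch therefore contains on average at most $4L_2^2/p$ iterations with all of $A_1$ tight.

By (1), the expected number of stretches is at most $4L_2$. From any history, the expected time until $d$ is full, a failure occurs, or iteration $D^3$ ends is thus at most
$$16L_2^3/p+4L_2+4n_1L_1\le D^2/2.$$
Apply Markov's inequality to $D$ successive periods of length $D^2$, and take a union bound over $d$. This gives (8).

**Step 2: Jumps are frequent.** Define
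$$J_1=38L_1^3,\quad J_2=2L_2^2,\quad W=24b_1L_1,\quad w_1=8J_1W/p,\quad w_2=8J_2/p.$$
Then $w_1=O(D^{3/5})$ and $w_2=O(\gamma^2D)$. Fix $\gamma<1/13$ small enough that
$$(w_h+1)\ln(m+1)\le n_h/400,\qquad h=1,2.\tag{9}$$
For $k<N$ with $h=h(k)$ and $k>w_h$, let $E_k$ be the event that $\rho\ge k$ and fewer than $J_h$ of the preceding $w_h$ iterations are jumps.

Suppose $h=1$. Divide those iterations into $8J_1/p$ periods of length $W$. Within a period, until a jump, a failure, or a favorable iteration occurs, all iterations are hyperbox iterations and the incumbent is fixed. Its three blocks have at most $3b_1L_1$ holes. By (1), this initial run has expected length at most $W/2$, so it fills the whole period with probability at most $1/2$.

By (7), each period therefore contains a jump or a failure with conditional probability at least $p/2$. Counting periods after a failure as successes, the Chernoff bound gives
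$$\Pr\{E_k\}\le e^{-J_1}.$$

Suppose $h=2$. Outside the event in (8), all of $A_2$ is full throughout the $w_2$ iterations. Every one that begins with all of $A_1$ tight is then favorable.

Each of the others fills a hole of $A_1$ with probability at least $1/4$, and $A_1$ has at most $n_1L_1<J_2$ holes. So there are $w_2/2$ or more of them with probability at most $e^{-J_2}$. Otherwise there are at least $w_2/2=4J_2/p$ favorable iterations, and we apply (7) and the Chernoff bound to the first $w_2/2$ of them. Thus $E_k$, outside the event in (8), has probability at most $2e^{-J_2}$.

**Step 3: Frequent jumps keep all candidates spread.** Fix $k<N$ and $h=h(k)$. Consider the window of iterations $k-w_h,\dots,k$, or $1,\dots,k$ if $k\le w_1$. Condition on the history before the window.

Generate coordinate $d$ of hyperbox sample $j$ in iteration $t$ as
$$l^{(d)}+\lfloor(u^{(d)}-l^{(d)}+1)V_{tjd}\rfloor,$$
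where the $V_{tjd}$ are independent and uniform on $[0,1)$. Neighbor iterations use only $j=1$.

For each fixed script $\sigma$ of the window's length, drive every coordinate by $\sigma$ using these same variables. Call the resulting point $X_\sigma$. Its coordinates are independent.

Call $\sigma$ *admissible* if it has at least $J_h$ moves, or if $k\le w_1$. Suppose $\sigma$ is admissible and, when $h=2$, that all of $A_2$ is full at the start of the window. By Lemma 2, each coordinate of $X_\sigma$ in $A_h$ is high with probability at least $1/4$. By Hoeffding's inequality, fewer than $n_h/5$ are high with probability at most $e^{-n_h/200}$.

By (9), there are at most $e^{n_h/400}$ scripts. So except with probability $e^{-n_h/400}$, every admissible $X_\sigma$ has at least $n_h/5$ high coordinates in $A_h$.

Now take any actual candidate of iteration $k$ and form its script. For each earlier iteration of the window, record the index of the winning hyperbox sample if it was a jump, and 0 otherwise. For iteration $k$, record the candidate's index if it is a hyperbox sample, and 0 otherwise.

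In a neighbor iteration all coordinates are tight, so neither the neighbor samples nor the unused scripted draws create walls. Hence every coordinate that is not changed by a neighbor move follows its scripted process exactly. The candidate agrees with $X_\sigma$ in all but at most $w_h+1\le n_h/400$ coordinates.

If $\rho\ge k$, this script is admissible unless $E_k$ occurs. Since $1/5-1/400>1/8$,
$$\Pr\{\rho=k,\ \text{(F1) at }k\}\le\begin{cases}e^{-J_1}+e^{-n_1/400},&k<M,\\[2pt]2e^{-J_2}+D2^{-D}+e^{-n_2/400},&M\le k<N.\end{cases}\tag{10}$$

**Step 4: Spread samples do not reach distant levels.** We now use the randomness of the blocks. Let $y$ be a fixed solution spread in $A_h$. A uniform $b_h$-subset of $A_h$ contains at least $b_h/16$ high coordinates of $y$, except with probability $e^{-b_h/128}$. Each high coordinate contributes at least $25s_h^2=25b_h$ to the sum of squares, which then exceeds $b_h^2$.

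Fix $k<N$. Define an auxiliary objective by replacing $\lambda(x)$ in (2) with $\max\{i\le k-1:x\in U_i\}$. It depends only on $B_1,\dots,B_k$. Run Algorithm 1 on it with the same random inputs. The samples of iteration $k$ in this run are independent of every $B_j$ with $j>k$.

On $\{\rho\ge k\}$, every solution visited earlier in the original run has level at most $k-1$. The two objectives order these solutions identically, so the two runs have the same samples in iteration $k$.

When $k<M$, a sample of level greater than $k$ lies in some $U_j$ with $k<j\le M$. When $k\ge M$, all later blocks lie in $A_2$. A union bound in the auxiliary run gives
$$\Pr\{\rho=k,\ \text{(F2) but not (F1) at }k\}\le\begin{cases}mMe^{-b_1/128},&k<M,\\[2pt]mNe^{-b_2/128},&M\le k<N.\end{cases}\tag{11}$$

**Step 5: Summation.** Every side of the MPA has at least two values, so (F3) has probability at most $m^22^{-n_1}$ in each iteration. Add this bound to (10) and (11) and sum over $k$.

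The iterations $k<M$ contribute $\exp(-\Omega(D^{1/5}))$. The remaining ones contribute $e^{-\Omega(D)}$, since $N^2=O(e^{\gamma^2D/500})$ and $b_2\sim\gamma^2D$. Hence $\Pr\{\rho<N\}\le\exp(-D^{1/6})$ on average over the blocks. Some fixed choice of blocks satisfies the same bound. □

## Appendix B. Proof of Proposition 3

All incumbents lie in $S=\{x:f(x)\le L^2\}$, which is contained in the disk of radius $L$. In particular, every improving lattice point is feasible.

### B.1. The Upper Bounds

Let $\Lambda$ be a Lipschitz constant of $\nabla f$, and put $C=\max(1,\sqrt2\Lambda/\mu)$. By (4), the best of the four coordinate steps of length $h$ lowers $f$ by at least $h\mu\sqrt{f/2}-\Lambda h^2/2$. If $\sqrt f\ge Ch$, that step lowers $\sqrt f$ by at least $h\mu/6$. Consequently, every local minimum in $S$ satisfies $\|x\|\le\sqrt{f(x)}<C$.

For (c), the stage with step $h$ starts with $\sqrt f<2Ch$. It visits distinct points of a grid of mesh $h$ in a disk of radius $2Ch$, so it takes $O(1)$ evaluations. There are $O(\log L)$ stages.

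For (b), the expected number of iterations with a non-tight coordinate is at most $16L$ by (1). In any other iteration, a hyperbox sample equals the best neighbor with probability at least $1/9$. After $O(L)$ such successes, $\sqrt f<C$. Only $O(1)$ lattice points satisfy this inequality, so $O(1)$ further improvements reach a local minimum.

### B.2. Long Moves Are Unlikely

**Lemma 4.** *Fix $m$, $\omega$, $\varepsilon$, and $\beta\in(0,1)$. If $K$ is large enough and then $L$ is large enough, the probability that some iteration changes a coordinate of the incumbent by more than $\beta L$ is at most $\varepsilon/3$.*

*Proof.* Put $\delta=\varepsilon\beta^4/(378m)$. We first show that every axis-parallel line contains at most $\delta L$ lattice points of $S$. On the line $x=(t,a)$,
$$\frac{d\varphi}{dt}=-\frac{a+\omega t}{\|x\|^2}.$$
Discard the points with $|t|\le\delta L/5$ or $|t+a/\omega|\le\delta L/5$. They include at most $4\delta L/5+2$ lattice points. The rest of the line inside the disk consists of at most three intervals, on which
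$$\frac{\omega\delta}{5L}\le\Big|\frac{d\varphi}{dt}\Big|\le\frac{5(1+\omega)}{\delta L}.$$

Points of $S$ in these intervals satisfy $|\sin\varphi|\le5/(\delta\sqrt K)$. They therefore lie in $O(1)$ subintervals of length $O(L/\sqrt K)$, with constants depending only on $\omega$ and $\delta$. This proves the claim for horizontal lines. A quarter turn shifts $\varphi$ by a constant, so the same calculation covers vertical lines.

Call an iteration *wide* in coordinate $d$ if a gap adjacent to the incumbent in that coordinate is longer than $\beta L$. It is then a hyperbox iteration. Its first sample lands in the middle third of that gap with probability at least $\beta/7$. If so, the sum of squared gap lengths falls by at least $4\beta^2L^2/9$. This sum starts at no more than $4L^2$ and never increases. So the expected number of wide iterations is at most $63/\beta^3$ per coordinate.

In a wide iteration, conditioning on the other coordinate shows that each sample lies in $S$ with probability at most $\delta/\beta$. A change by more than $\beta L$ requires such a sample. Its probability is therefore at most $126m\delta/\beta^4=\varepsilon/3$. □

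### B.3. Short Moves Must Wind Around the Origin

Let $\omega\ge100/\varepsilon$ be a multiple of 4, and let $K\ge10$. Put
$$\eta=\frac1{100\omega},\qquad r_i=\frac L2e^{-i},\qquad\tau_i=\min\{k:\|x_k\|\le r_i\}.$$
A move from $x$ to $x'$ is *short* if $\|x'-x\|\le\eta\|x\|$. Along short moves we lift $\theta$ and $\varphi$ to the real line. Each short move changes $\ln\|x\|$ and $\theta$ by at most $2\eta$, and $\varphi$ by at most $0.04$.

**Lemma 5.** *Suppose $\tau_{i+1}<\infty$ and all moves up to that time are short. Then between $\tau_i$ and $\tau_{i+1}$, each coordinate of the incumbent crosses every half-integer $\zeta$ with $|\zeta|\le r_{i+2}$ at least $\omega/4$ times.*

*Proof.* Consider the maximal run of times ending at $\tau_{i+1}-1$ during which $r_{i+1}<\|x_k\|\le r_i$. Over this run, $\ln\|x_k\|$ falls by at least $1-4\eta$. Since $f(x_k)$ is nonincreasing, $1+K\sin^2\varphi$ cannot grow by a factor greater than $e^2$ between any two times of the run.

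Suppose $\varphi$ had a net change of at least $2\pi$ in absolute value. It would pass within $0.02$ of a multiple of $\pi$, and later within $0.02$ of an odd multiple of $\pi/2$. The factor would then be at least
$$\frac{1+0.99K}{1+0.0004K}>e^2,$$
a contradiction.

So $\theta=\varphi+\omega\ln\|x\|$ changes by at least $\omega(1-4\eta)-2\pi$ in absolute value. It therefore passes, in order, within $\eta$ of at least $\omega/4+1$ consecutive multiples of $\pi$. At those times $x^{(1)}$ alternates in sign, and $|x^{(1)}|\ge r_{i+1}\cos\eta>r_{i+2}$. Odd multiples of $\pi/2$ give the same conclusion for $x^{(2)}$. □

### B.4. The Lower Bound

Let $I=\lfloor(\varepsilon/2)\ln L\rfloor$. We exclude three events.

*First event.* For $3\le i<I$, choose a set $Z_i$ of at most $100/\eta$ half-integers in $[-r_{i-1},r_{i-1}]$ that meets every open subinterval of length $\eta r_{i+1}/2$. This is possible for large $L$. Exclude the event that, for some $i$, some coordinate, and some $\zeta\in Z_i$, the gap containing $\zeta$ has at least $\eta r_{i+1}/4$ holes after crossing number $(i-2)\omega/4$. By Lemma 1 and Markov's inequality, its probability is at most
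$$\frac{3200}{\eta^2}\sum_{i\ge3}e^{i+1}(3/4)^{(i-2)\omega/4}.$$
This tends to zero as $\omega\to\infty$ and does not depend on $K$ or $L$. Fix $\omega$ so that it is at most $\varepsilon/3$.

*Second event.* Exclude the event in Lemma 4 with $\beta=\eta e^{-3}/4$, and fix $K\ge10$ accordingly.

*Third event.* Exclude the event that, in some coordinate, some half-integer $|\zeta|\le r_{I+1}$ still has a hole in its gap after crossing number $I\omega/4$. By Lemma 1, its probability is at most $4L^2(3/4)^{I\omega/4}$. Since $\omega\ge100/\varepsilon$, this is $O(1/L)$, and hence at most $\varepsilon/3$ for large $L$.

Suppose none of these events occurs. By §B.1, we have $\tau_I\le T<\infty$ almost surely for large $L$. We claim that all moves up to time $\tau_I$ are short. Otherwise, let the first move that is not short start at $x$.

If $\|x\|>r_3$, some coordinate changes by more than $\eta r_3/2=\beta L$. This is the second event.

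Otherwise $r_{i+1}<\|x\|\le r_i$ for some $3\le i<I$. By Lemma 5, applied with indices $0,\dots,i-3$, both coordinates have already crossed every point of $Z_i$ at least $(i-2)\omega/4$ times. The move changes some coordinate by more than $\eta r_{i+1}/2$. So at the start of the iteration there is a wall-free open interval of that length adjacent to the incumbent. It lies in $[-r_{i-1},r_{i-1}]$ and contains a point of $Z_i$, whose gap has at least $\eta r_{i+1}/4$ holes. Gaps only shrink, so this is the first event. The claim follows.

By Lemma 5 again, at time $\tau_I$ both coordinates have crossed every half-integer $|\zeta|\le r_{I+1}$ at least $I\omega/4$ times. Because the third event does not occur, every integer in $[-r_{I+1},r_{I+1}]$ is then a wall in both coordinates.

Since $\|x_{\tau_I}\|\ge(1-\eta)r_I$, some coordinate of $x_{\tau_I}$ exceeds $r_{I+1}$ in absolute value. To reach a local minimum, this coordinate must enter $(-C,C)$, and it must land on every wall along the way. Therefore, with probability at least $1-\varepsilon$,
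$$T\ge r_{I+1}-C-1\ge\frac{L^{1-\varepsilon/2}}{2e}-C-1\ge L^{1-\varepsilon}$$
for all sufficiently large $L$. □
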